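\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times,amsmath,amsfonts,amssymb,url}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{On the Sample Complexity of Validating Modular Systems\\ without a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shalev-Shwartz and Shashua bounded the probability that $T$ approximately independent failures occur together by a product of $T$ confidence limits, each at level $\delta/T$. We show that the division by $T$ is unnecessary: exact binomial limits at level $\delta/e$ suffice, however the failure counts depend on each other. We then give a second bound, also free of any correction for $T$, which adapts to the dependence seen in the sample. For rare failures and high confidence, its sample complexity is optimal for each individual distribution, including the leading constant, up to a factor of $4$ in the certified probability. Both bounds extend at no cost to systems with many sub-modules.
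\end{abstract}

\section{Introduction}

A system that is tested as a black box must be run about $\log(1/\delta)/\epsilon$ times before one can assert, with confidence $1-\delta$, that its failure probability is below $\epsilon$. Shalev-Shwartz and Shashua \cite{SS16} showed that a system built from meaningful components can be validated with far less data. Suppose that a failure $g$ requires $T$ events $z_1,\ldots,z_T$ to occur together, and that the occurrence of the first $t-1$ raises the probability of $z_t$ by a factor of at most $c_t$. Let $C$ be the product of these factors, and let $\hat p_t$ be the frequency of $z_t$ among $m$ examples. Their main result is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\prob[g] ~\le~ C\prod_{t=1}^T\left(\hat p_t+\sqrt{\frac{2\hat p_t\log(T/\delta)}{m}}+\frac{4\log(T/\delta)}{m}\right).
\end{equation}

To see what this bound gives away, think of a car that hits an obstacle only if a camera, a radar and a lidar all miss it. The proof of \eqref{eq:old} protects each of the three estimates separately, although only their product matters. It also allows all three to be too optimistic at once, which is unlikely if the sensors err on different frames. Neither loss can be removed by treating the estimates as independent. They come from the same examples, and the assumption restricts only one chain of conditional probabilities, so most of the $z_t$ may be almost identical.

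The product argument has since been applied to sensor fusion \cite{SSS17}. Gottschalk, Rottmann and Saltagic \cite{GRS21} use exact binomial tests \cite{CP34} in place of Bernstein's inequality, still at level $\delta/T$. This is the best general bound we know of in the present model. For independently tested components there is a classical theory, starting with Buehler \cite{Buehler57}; see \cite{Li26} for the computation of such limits from a specified observation law, and \cite{BP20} for failure-free component tests. For a single bounded mean, Ming et al.\ \cite{Ming26a} recently proved that empirical likelihood \cite{Owen01} is valid at every sample size with threshold $\log(1/\delta)$, and Vlassis and Thomas proved the validity of the sharper bound of Gaffke (see \cite{Ming26b}). These two results concern one linear functional, fixed in advance. For a product of $T$ means, the right linearization depends on $T$ unknown parameters.

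In this paper we remove both losses under the original assumption. Theorem~\ref{thm:product} replaces the level $\delta/T$ by $\delta/e$ in the exact binomial bound. Theorem~\ref{thm:main}, our main result, is an empirical likelihood bound for the product whose threshold is $\log(2/\delta)$ for all $T$ and $m$. Theorem~\ref{thm:opt} gives its sample complexity for each distribution, together with a lower bound for every valid method. The two match for rare failures and small $\delta$, up to a factor of $4$ in $\epsilon$. Like \eqref{eq:old}, our results concern the validation of a fixed system, and they take approximate independence as prior knowledge.

\section{Main Results}

Let $T\ge2$, let $P$ be the distribution of $z=(z_1,\ldots,z_T)\in\{0,1\}^T$ on a random input, and put $p_t=P[z_t]$. Write $E_t=z_1\land\ldots\land z_t$ and $g=E_T$. We observe independent draws $Z_1,\ldots,Z_m$ from $P$, with counts $K_t=\sum_{i=1}^m Z_{it}$. For nonnegative vectors we write $|a|=\sum_t a_t$ and $q^\beta=\prod_t q_t^{\beta_t}$, with $0^0=1$. Throughout, $\delta\in(0,1)$.

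\begin{definition}[certificate]
Fix $c_2,\ldots,c_T\ge1$ and let $C=\prod_{t\ge 2}c_t$. Let $\cP$ be the set of distributions that are approximately independent in the sense of \cite{SS16}, that is,
\[
P[E_t]\le c_t\,p_t\,P[E_{t-1}]\qquad (t=2,\ldots,T).
\]
A $\delta$-certificate is a function $B$ of the sample such that, for every $P\in\cP$, we have $P[g]\le B$ with probability at least $1-\delta$.
\end{definition}

Our upper bounds use the assumption only through its consequence $P[g]\le C\prod_t p_t$. We begin with a benchmark, namely the most that can be concluded when nothing goes wrong. Let $z'=(1,0,1,\ldots,1)$ and $z''=(0,1,1,\ldots,1)$.

\begin{lemma}\label{lem:zero}
Let $u>0$ satisfy $c_tu\le1$ for all $t$ and $u+c_2u^2/4<1-\delta^{1/m}$. On the all-zero sample, every $\delta$-certificate is at least $Cu^T/4$.
\end{lemma}
\begin{proof}
Put mass $u/2$ on each of $z'$ and $z''$. Put mass $c_2u^2/4$ on $E_2$, and given $E_2$ let the $z_t$, $t\ge3$, be independent with means $c_tu$. Put the remaining mass on $0$. The marginals are at least $u/2,u/2,u,\ldots,u$, so this distribution is in $\cP$. It gives $g$ probability $Cu^T/4$, and it produces the all-zero sample with probability greater than $\delta$.
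\end{proof}
For large $m$ the benchmark is about $\frac C4(\log(1/\delta)/m)^T$, whereas \eqref{eq:old} gives $C(4\log(T/\delta)/m)^T$.

\paragraph{A bound from the counts alone.}
Let $H_p(k)=\prob[\mathrm{Bin}(m,p)\le k]$. For $k<m$, the Clopper--Pearson limit $b_k(\alpha)$ is the solution $p$ of $H_p(k)=\alpha$, and $b_m(\alpha)=1$. Define
\[
U_k=\exp\left(\frac1\delta\int_0^\delta\log b_k(\alpha)\,d\alpha\right).
\]
Tail averages of this kind are a standard way to handle arbitrary dependence \cite{RU00}, and a factor of $e$ also appears in \cite{Bentkus04} and in the merging of $p$-values \cite{VW20}. What we need is the following inequality for a single coin.

\begin{lemma}\label{lem:coin}
We have $U_k\le b_k(\delta/e)$ for all $k$. Moreover, for every $p\in(0,1]$ there is a $k$ such that $U_k\ge p$ and, for $K\sim\mathrm{Bin}(m,p)$,
\[
\E\,(\log U_k-\log U_K)_+~\le~\delta\log(U_k/p).
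\]
\end{lemma}
\begin{proof}
Let $O_0<\ldots<O_{m-1}$ be the order statistics of $m$ independent uniform variables on $[0,1]$, and let $O_m=1$. Abbreviate $b_j=b_j(\delta)$. For $j<m$ we have $\prob[O_j>p]=H_p(j)$. Hence $\log U_j=\E[\log O_j\mid O_j>b_j]$, and this is the largest conditional mean of $\log O_j$ over events of probability $\delta$.

For $j<m$, the density of $\log O_j$ is proportional to $e^{(j+1)y}(1-e^y)^{m-j-1}$ on $y<0$. It is log-concave, hence so is its survival function, and hence $s\mapsto\log b_j(e^{-s})$ is concave. If $\alpha$ is uniform on $(0,\delta)$ then $\E\log(1/\alpha)=\log(e/\delta)$. The first claim follows from Jensen's inequality, the case $k=m$ being trivial.

For the second claim we use two facts. First, $\Delta_j:=\log(U_j/U_{j-1})$ lies in $[0,1/j]$. Indeed, $O_{j-1}/O_j$ is independent of $O_j$ and is distributed as the maximum of $j$ uniform variables, whose logarithm has mean $-1/j$. Conditioning on $O_j>b_j$ gives $\log U_{j-1}\ge\log U_j-1/j$. For $j=m$, use $\log U_{m-1}\ge\E\log O_{m-1}$ instead. Second, let
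\[
A_j(p)=\E(\log O_j-\log p)_+=\int_p^1H_s(j)\,\frac{ds}{s}.
\]
Then $A_j(b_j)=\delta\log(U_j/b_j)$. Since $\frac{d}{ds}H_s(j-1)=-\frac js\,(H_s(j)-H_s(j-1))$, we also have
\begin{equation}\label{eq:A}
A_j(p)-A_{j-1}(p)=H_p(j-1)/j\qquad(1\le j\le m).
\end{equation}

Let $k$ be the least index with $p\le b_k$, so that $U_k\ge p$. If $k=0$ the expectation in the lemma vanishes. Otherwise $b_{k-1}<p\le b_k$, and by the two facts,
\[
\E(\log U_k-\log U_K)_+=\sum_{j=1}^k\Delta_jH_p(j-1)\le\Delta_kH_p(k-1)+A_{k-1}(p).
\]
It remains to show that $G(p):=\delta\log(U_k/p)-\Delta_kH_p(k-1)-A_{k-1}(p)$ is nonnegative on $(b_{k-1},b_k]$. At the right endpoint, \eqref{eq:A} and $\Delta_k\le1/k$ give $G(b_k)\ge\delta\log(U_k/b_k)-A_k(b_k)=0$.

Now write $p=b_{k-1}e^x$, and let $\varphi(x)=\prob[0<\log(O_{k-1}/b_{k-1})\le x]$. For $x>0$ this equals $\delta-H_p(k-1)>0$, and $A_{k-1}(p)=\delta\log(U_{k-1}/b_{k-1})-\int_0^x(\delta-\varphi)$. Substituting, we obtain
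\[
\frac{G(p)}{\varphi(x)}=\Delta_k-\frac{\int_0^x\varphi}{\varphi(x)}=\Delta_k-\int_0^\infty\frac{\varphi(x-s)}{\varphi(x)}\,ds.
\]
The function $\varphi$ is the cumulative integral of a log-concave function, so it is log-concave. The last integrand is therefore nondecreasing in $x$. Thus $G/\varphi$ is nonincreasing, and we have seen that it is nonnegative at the right endpoint.
\end{proof}

We allow general exponents in the next theorem, since they will be needed for the full system.

\begin{theorem}\label{thm:product}
For every distribution $P$ and every fixed $\beta\in[0,\infty)^T$, with probability at least $1-\delta$ we have $p^\beta\le\prod_tU_{K_t}^{\beta_t}$. In particular, if $P\in\cP$ then with probability at least $1-\delta$,
\[
P[g]~\le~C\prod_{t=1}^TU_{K_t}~\le~C\prod_{t=1}^Tb_{K_t}(\delta/e).
\]
\end{theorem}
\begin{proof}
Discard the coordinates with $\beta_t=0$. We may assume that all remaining $p_t$ are positive. Let $k_t$ be the index that Lemma~\ref{lem:coin} gives for $p_t$. Put
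\[
Y=\sum_t\beta_t(\log U_{k_t}-\log U_{K_t})_+,\qquad d=\sum_t\beta_t\log(U_{k_t}/p_t)\ge0 .
\]
Then $\E Y\le\delta d$, and the claimed inequality can fail only if $Y>d$. If $d=0$ then $Y=0$ almost surely. Otherwise, apply Markov's inequality.
\end{proof}

For $T\ge3$ this is at least as good, on every sample, as exact binomial limits with a union bound, and the gain grows with $T$. The Clopper--Pearson limit is the smallest valid limit that is monotone in the count, so \eqref{eq:old} also holds with $\log(e/\delta)$ in place of $\log(T/\delta)$. On the all-zero sample we get at most $C((1+\log(1/\delta))/m)^T$, which should be compared with Lemma~\ref{lem:zero}.

\paragraph{A bound that adapts to the dependence.}
The counts do not reveal whether the events occur on the same examples or on different ones. To use this information we reweight whole examples, as in empirical likelihood. We first add one fictitious example $Z_0=(1,\ldots,1)$, on which everything fails. Added points of a similar kind appear in adjusted empirical likelihood \cite{CVA08} and in Gaffke's bound. Let $\psi(w)=w-1-\log w$ and $L=\log(2/\delta)$, and define
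\[
\cR=\left\{\frac1m\sum_{i=0}^mw_iZ_i~:~w_i>0,~\sum_{i=0}^m\psi(w_i)\le L\right\},
\qquad B^\star=C\,\max_{q\in\cR}\,\prod_{t=1}^Tq_t .
\]
After taking logarithms, computing $B^\star$ is a convex problem. The set $\cR$ is in general much too small to be a confidence region for the vector $p$. We will show that it is nevertheless large enough to bound the product.

The proof follows the method of mixtures \cite{Robbins70}. Let $\Sigma_T=\{a\in(0,\infty)^T:|a|<1\}$ and $\Phi(a)=\prod_{i=1}^m(1-\ip a{Z_i})$. For $\rho\in(0,\infty)^T$ define
\[
J(\rho)=\int_{\Sigma_T}\Phi(a)\prod_t\frac{a_t^{\rho_t-1}}{\Gamma(\rho_t)}\,da,
\qquad
V(\rho)=\max_{a\in\Sigma_T}\,(1-|a|)\,\Phi(a)\prod_t\left(\frac{e\,a_t}{\rho_t}\right)^{\rho_t}.
\]
The maximum is attained, because the objective is positive inside the simplex and vanishes on its boundary. Passing from an integral to a maximum usually costs a factor for each dimension. The key lemma shows that the single factor $1-|a|$, which comes from $Z_0$, pays for all of them. We eliminate one variable at a time, in the spirit of Gurvits' capacity bounds \cite{Gurvits08}. Here the order of elimination has to be chosen according to the data.

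\begin{lemma}\label{lem:key}
For all $Z_1,\ldots,Z_m\in[0,1]^T$ and all $\rho\in(0,\infty)^T$, we have $J(\rho)\ge V(\rho)$.
\end{lemma}
\begin{proof}
It suffices to prove the following claim: if $m+1+|\rho|\le N$ and $\rho_t\le1/(2N)$ for all $t$, then
\begin{equation}\label{eq:claim}
J(\rho)\ge V(\rho)\exp\Big(-N^2\sum_t\rho_t^2\Big).
\end{equation}
Indeed, given any $\rho$, take $N=m+1+|\rho|$ and replace each coordinate $t$ by $k$ identical copies with parameter $\rho_t/k$. This leaves $J$ unchanged, because the functions $x^{\rho-1}/\Gamma(\rho)$ form a convolution semigroup in $\rho$. It does not decrease $V$, because $a_t$ can be split equally among the copies. It divides $\sum_t\rho_t^2$ by $k$. Letting $k\to\infty$ gives the lemma.

We prove \eqref{eq:claim} by induction on the number of coordinates. With no coordinates, both sides equal $1$.

\emph{Choice of a coordinate.} Let $a^*$ attain $V(\rho)$, and put $w_i=1/(1-\ip{a^*}{Z_i})\ge1$ for $i=0,\ldots,m$. Stationarity gives
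\begin{equation}\label{eq:stat}
\rho_t=a_t^*\sum_{i=0}^mw_iZ_{it}.
\end{equation}
In particular $a_t^*\le\rho_t$. Summing over $t$ gives $|\rho|=\sum_{i=0}^m(w_i-1)$, so $W:=\sum_{i=0}^mw_i=m+1+|\rho|\le N$. Let $v_{it}=w_i(1-Z_{it})\in[0,w_i]$. For each $i$,
\[
\sum_ta_t^*v_{it}=\frac{|a^*|-\ip{a^*}{Z_i}}{1-\ip{a^*}{Z_i}}\le|a^*|.
\]
Multiplying by $w_i$ and summing over $i$, we see that some coordinate $t$ satisfies $\sum_{i=1}^mw_iv_{it}\le W$. Relabel so that it is $t=1$, and write $v_i=v_{i1}$.

\emph{Integration over the other coordinates.} Substitute $a=(u,b)/(1+u)$, where $u>0$ and $b\in\Sigma_{T-1}$. The Jacobian is $(1+u)^{-T-1}$. Let $Z_i^-$ be $Z_i$ without its first coordinate, and let
\[
\Phi_u(b)=\prod_{i=1}^m\big(1+u(1-Z_{i1})-\ip b{Z_i^-}\big).
\]
Then
\[
J(\rho)=\int_0^\infty\frac{u^{\rho_1-1}}{\Gamma(\rho_1)}(1+u)^{-W}\int_{\Sigma_{T-1}}\Phi_u(b)\prod_{t>1}\frac{b_t^{\rho_t-1}}{\Gamma(\rho_t)}\,db\,du.
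\]
For fixed $u$, the function $\Phi_u$ is a positive multiple of the function $\Phi$ built from the vectors $Z_i^-/(1+u(1-Z_{i1}))\in[0,1]^{T-1}$. So the induction hypothesis applies to the inner integral. Let $(u^*,b^*)$ correspond to $a^*$. Evaluating the resulting maximum at $b^*$, we get
\begin{equation}\label{eq:ind}
J(\rho)\ge e^{-N^2\sum_{t>1}\rho_t^2}\int_0^\infty\frac{u^{\rho_1-1}}{\Gamma(\rho_1)}\,h(u)\,du,
\end{equation}
where $h(u)=(1+u)^{-W}(1-|b^*|)\,\Phi_u(b^*)\prod_{t>1}(eb_t^*/\rho_t)^{\rho_t}$. The same substitution shows that $V(\rho)=(eu^*/\rho_1)^{\rho_1}h(u^*)$.

\emph{Integration over the chosen coordinate.} Let $y=(u-u^*)/(1+u^*)$, so that $y>-a_1^*\ge-\rho_1$. Let
\[
\chi(y)=y-\log(1+y)=y^2\int_0^1\frac{s\,ds}{1+sy}.
\]
By \eqref{eq:stat} we have $W-\sum_iv_i=\rho_1/a_1^*$. Therefore
\[
\log\frac{h(u)}{h(u^*)}=\sum_{i=1}^m\log(1+yv_i)-W\log(1+y)
=-\rho_1\frac{u-u^*}{u^*}+W\chi(y)-\sum_{i=1}^m\chi(yv_i).
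\]
Suppose that $y\ge0$. Since $\chi$ is convex with $\chi(0)=0$, and $\chi(y)/y^2$ is decreasing,
\[
\chi(yv_i)\le(v_i/w_i)\,\chi(yw_i)\le v_iw_i\,\chi(y).
\]
Our choice of coordinate then gives $\sum_i\chi(yv_i)\le W\chi(y)$. Suppose instead that $y<0$. Then $|yv_i|\le\rho_1N\le1/2$, so $\sum_i\chi(yv_i)\le\sum_iy^2v_i^2\le N^2\rho_1^2$, while $\chi(y)\ge0$. In both cases,
\[
h(u)\ge e^{-N^2\rho_1^2}\,h(u^*)\,e^{\rho_1-\rho_1u/u^*}.
\]
The integral in \eqref{eq:ind} is thus at least $e^{-N^2\rho_1^2}h(u^*)(eu^*/\rho_1)^{\rho_1}=e^{-N^2\rho_1^2}V(\rho)$. This proves \eqref{eq:claim}.
\end{proof}

We will take $\rho=r\beta$, with a scale $r$ that depends on the sample, so we need to control all scales at once. The first-passage argument below, which runs over the tuning parameter rather than over time, is borrowed from \cite{Ming26a}. We obtain the monotonicity that it requires by thinning a Poisson sample.

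\begin{lemma}\label{lem:max}
Suppose that all $\beta_t$ and $p_t$ are positive, and let $M_r=(mp)^{r\beta}J(r\beta)$. Then $\prob[\sup_{r>0}M_r>x]\le2/x$ for every $x>0$.
\end{lemma}
\begin{proof}
First suppose that $\Phi$ is built from a $\mathrm{Poisson}(m)$ number of examples, with the factor $(mp)^{r\beta}$ unchanged. The numbers of occurrences of the patterns $z\in\{0,1\}^T$ are then independent Poisson variables with means $mP(z)$. For $a\in\Sigma_T$, let $\prob_a$ be the law under which these means are $mP(z)(1-\ip az)$. Its likelihood ratio with respect to the true law is $e^{m\ip ap}\Phi(a)$. Let $\prob_a$ be the zero measure when $|a|\ge1$.

Let $a(r)$ have independent Gamma coordinates with shapes $r\beta_t$ and rates $mp_t$. Writing out their densities shows that, for every event $S$ determined by the pattern counts,
\[
\E[M_r1_S]=\E\big[\prob_{a(r)}[S]\big].
\]
In particular, $\E M_r\le1$. Call $S$ increasing if it is preserved by adding examples. For such $S$, the quantity $\prob_a[S]$ is nonincreasing in each $a_t$. Also, $a(r)$ is stochastically increasing in $r$. Hence $\E[M_r1_S]$ is nonincreasing in $r$.

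Fix $0<r_1<\ldots<r_n$. Let $S_j$ be the event that $M_{r_1},\ldots,M_{r_j}\le x$, let $S_0$ be the whole space, and set $M_{r_0}=1$. Adding an example cannot increase $\Phi$, so each $S_j$ is increasing. Consequently,
\[
x\,\prob[S_{j-1}\setminus S_j]\le\E[M_{r_j}1_{S_{j-1}}]-\E[M_{r_j}1_{S_j}]
\le\E[M_{r_{j-1}}1_{S_{j-1}}]-\E[M_{r_j}1_{S_j}].
\]
Summing over $j$ gives $\prob[\max_jM_{r_j}>x]\le1/x$. As $M_r$ is continuous in $r$, the same bound holds for the supremum.

Finally, take the Poisson sample and the sample of size $m$ to be initial segments of one sequence of examples. The Poisson size is independent of this sequence. It is at most $m$ with probability at least $1/2$, because an integer mean of a Poisson variable is also its median. In that case, if the supremum exceeds $x$ for the sample of size $m$, it also exceeds $x$ for the Poisson sample. This accounts for the factor of $2$.
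\end{proof}

The two lemmas give our main result.

\begin{theorem}\label{thm:main}
For every distribution $P$ and every fixed $\beta\in[0,\infty)^T$, with probability at least $1-\delta$ we have $p^\beta\le\max_{q\in\cR}q^\beta$. In particular, $B^\star$ is a $\delta$-certificate. Moreover, with $y_i=\frac1T\sum_t\frac{Z_{it}}{K_t+1}$ for $i=0,\ldots,m$,
\begin{equation}\label{eq:closed}
B^\star~\le~C\left(\prod_{t=1}^T\frac{K_t+1}{m}\right)\left(1+\sqrt{2L\sum_{i=0}^my_i^2}+Ly_0\right)^{T}.
\end{equation}
If $\delta\le2/e$, then on every sample $B^\star$ is at most the right-hand side of \eqref{eq:old} with $\log(T/\delta)$ replaced by $\log(2/\delta)$.
\end{theorem}
\begin{proof}
As before, we may assume that all $\beta_t$ and $p_t$ are positive. Let $w$ maximize $\sum_t\beta_t\log s_t$, where $s=\sum_{i=0}^mw_iZ_i$, over the compact set $\sum_i\psi(w_i)\le L$. The objective is strictly increasing in $w_0$, so the constraint is tight and its Lagrange multiplier is positive. Denote the multiplier by $1/r$, and put $\rho=r\beta$ and $a_t=\rho_t/s_t$. Stationarity reads $1-\ip a{Z_i}=1/w_i$ for $i=0,\ldots,m$. The case $i=0$ shows that $a\in\Sigma_T$. Furthermore $\sum_i(w_i-1)=\ip as=|\rho|$, so $L=|\rho|-\sum_i\log w_i$. By Lemma~\ref{lem:key},
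\[
J(\rho)\ge V(\rho)\ge e^{|\rho|}\,\frac1{s^{\rho}}\prod_{i=0}^m\frac1{w_i}=\frac{e^L}{s^{\rho}}.
\]
If $p^\beta>(s/m)^\beta$, it follows that $M_r>e^L$. By Lemma~\ref{lem:max}, this has probability at most $2e^{-L}=\delta$.

For the explicit bounds, note that $\psi(w(1-y))\ge0$ rearranges to
\begin{equation}\label{eq:fenchel}
\psi(w)\ge wy+\log(1-y)\qquad(w>0,~0\le y<1).
\end{equation}
Let $w$ be feasible, and let $0\le y_i\le y_0$ be any numbers with $y_0>0$. Apply \eqref{eq:fenchel} to $\gamma y_i$, where $1/\gamma=y_0+\sqrt{\sum_iy_i^2/(2L)}$. Using $-\log(1-x)\le x+\frac{x^2}{2(1-x)}$, we get
\begin{equation}\label{eq:lin}
\sum_iw_iy_i\le\sum_iy_i+\frac L\gamma+\frac{\gamma\sum_iy_i^2}{2(1-\gamma y_0)}=\sum_iy_i+\sqrt{2L\sum_iy_i^2}+Ly_0.
\end{equation}
The $y_i$ in the theorem sum to $1$, and the AM--GM inequality gives $\prod_t\frac{s_t}{K_t+1}\le(\sum_iw_iy_i)^T$. This proves \eqref{eq:closed}. Taking $y_i=Z_{it}$ in \eqref{eq:lin} instead gives $s_t\le K_t+1+\sqrt{2L(K_t+1)}+L$, which is at most $K_t+\sqrt{2LK_t}+4L$ when $L\ge1$.
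\end{proof}

To see the effect of adaptivity, suppose that each event is observed $K$ times and that no example shows two of them. Then $\sum_iy_i^2=(1+K/T)/(K+1)^2$. For large $K$, the logarithm of the ratio between the bound and the plug-in estimate $C\prod_t\hat p_t$ is about
\[
\sqrt{\frac{2T\log(2/\delta)}{K}}\quad\text{for \eqref{eq:closed}},
\qquad\text{and}\qquad
T\sqrt{\frac{2\log(T/\delta)}{K}}\quad\text{for \eqref{eq:old}}.
\]
In this regime, the same accuracy is reached with at least $T$ times fewer examples. When the counts are very small, Theorem~\ref{thm:product} can be the better of our two bounds. The choice between them should be made before seeing the sample.

\paragraph{Optimality for each distribution.}
We now ask how many examples are needed to certify a level $\epsilon$ when the data come from a given $P$. Let $\theta=(\epsilon/C)^{1/T}$, and define
\begin{equation}\label{eq:I}
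I=\min\Big\{w_0+\E_P\,\psi(w(z))~:~w_0\ge0,~w(\cdot)>0,~\prod_t\big(w_0+\E_P[w(z)z_t]\big)\ge\theta^T\Big\}.
\end{equation}
This is an analogue, for a product, of the minimal divergence studied in \cite{HT10}. For example, $I=\theta$ if none of the events ever occurs. The lower bound below uses the usual change of measure (see, e.g., \cite{KCG16}). The work lies in finding an alternative that stays inside $\cP$.

\begin{theorem}\label{thm:opt}
Let $P\in\cP$ satisfy $C\prod_tp_t<\epsilon$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $B^\star<\epsilon$ with probability at least $1-\eta$ whenever
\[
m~\ge~\frac{\big(1+\sqrt{\log(2/\delta)}+2\sqrt{\log(1/\eta)}\big)^2}{I}.
\]
\item[(b)] Let $\tau=\theta+P[z\ne0]$, and assume that $c_t\tau\le1/2$ for all $t$. If some $\delta$-certificate is smaller than $\epsilon/4$ with probability at least $1-\eta$ under $P$, then
\[
m~\ge~\Big(1-\frac{3\tau}2\Big)\,\frac{(1-\eta)\log(1/\delta)-\log2}{\big(\sqrt I+\tau\sqrt{2c_2}\big)^2}.
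\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write the constraint in \eqref{eq:I} as $\frac1T\sum_t\log q_t\ge\log\theta$, where $q_t=w_0+\E_P[wz_t]$. The problem is convex, coercive and strictly feasible. Let $(w_0,w)$ be a minimizer, let $\lambda$ be its multiplier, and put $a_t=\lambda/(Tq_t)$. The point $(0,1)$ is infeasible, so $I>0$, $\lambda>0$ and $\prod_tq_t=\theta^T$. The optimality conditions say that $1/w(z)=1-\ip az$ on the support of $P$, and that $|a|\le1$, with equality if $w_0>0$. Hence $w\ge1$, and
\begin{equation}\label{eq:lambda}
\lambda=\ip aq=w_0+\E_P[w-1],\qquad I=\lambda-\E_P\log w .
\end{equation}

(a) Let $\Lambda=m\lambda-\sum_{i=1}^m\log w(Z_i)$ and $x=(1+\sqrt L)^2$. Note that $\psi(x)\ge L$. We claim that $\Lambda>x$ implies $B^\star<\epsilon$. Suppose that $q'=\frac1m\sum_{i=0}^mw_i'Z_i$ satisfies $\prod_tq_t'\ge\theta^T$. Then $\ip a{q'}\ge\lambda$ by AM--GM. Apply \eqref{eq:fenchel} with $y_i=(1-1/\Lambda)\ip a{Z_i}$. We have $1-y_0\ge1/\Lambda$, and for $i\ge1$ concavity gives $\log(1-y_i)\ge-(1-1/\Lambda)\log w(Z_i)$. Thus
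\[
\sum_{i=0}^m\psi(w_i')\ge(1-1/\Lambda)\Lambda-\log\Lambda=\psi(\Lambda)>L.
\]
So $w'$ is infeasible, which proves the claim.

For $s\in[0,1]$ and $w\ge1$, expanding in powers of $\log w$ shows that $w^s-1-s\log w\le s^2\psi(w)$. Together with \eqref{eq:lambda} and $\E_P\psi(w)\le I$, this yields
\[
\E e^{-s\Lambda}\le\exp\big(m\,\E_P[w^s-1]-sm\lambda\big)\le e^{-s(1-s)mI}.
\]
With $s=(mI-x)/(2mI)$, Markov's inequality gives $\prob[\Lambda\le x]\le\exp(-(mI-x)^2/(4mI))$. This is at most $\eta$, since $mI-x\ge\sqrt{mI}\,(\sqrt{mI}-\sqrt x)\ge2\sqrt{mI\log(1/\eta)}$.

(b) We construct $Q\in\cP$ that is close to $P$ and has $Q[g]\ge\epsilon/4$. Let $\pi=P[z\ne0]$. Since $|a|\le1$, the number $\lambda$ is at most the harmonic mean of the $q_t$, so $\lambda\le\theta$. Hence $p_t\le q_t\le p_t+\lambda\le\tau$.

Put $\tilde q_t=(p_t+q_t)/2$ for $t=1,2$, and $\tilde q_t=q_t$ for $t\ge3$. Define $\kappa_2=c_2\tilde q_1\tilde q_2$, and $\kappa_t=c_t\tilde q_t\kappa_{t-1}$ for $t\ge3$. Then $\kappa_T\ge\epsilon/4$, $\kappa_2\le c_2\tau^2$, and $\kappa_t\le\kappa_{t-1}/2$. Also $P[E_t]\le\kappa_t$, because $P\in\cP$. The numbers $d_t=\kappa_t-P[E_t]/2$ therefore lie in $[\kappa_t/2,\kappa_t]$ and are nonincreasing. So there is a measure $\nu$ on $E_2$ with $\nu[E_t]=d_t$ for all $t\ge2$.

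Let $\omega=w_0+\E_P[(w-\frac12)1_{E_2}]$. On $E_2$, let $Q=P/2+\nu$. On the other nonzero patterns, let $Q=wP$, with an additional mass $\omega/2$ on each of $z'$ and $z''$. Since $w(0)=1$, the total mass so far is
\[
\sigma=\pi+\lambda+d_2\le\tau+c_2\tau^2\le3\tau/2<1 .
\]
Put the remaining mass on $0$. By construction, $Q[E_t]=\kappa_t$ for $t\ge2$, and $Q[z_t]\ge q_t$ for $t\ge3$. For $t=1,2$ we have $Q[z_t]=q_t-\omega/2+d_2\ge\tilde q_t$, because $\omega\le q_t-p_t+P[E_2]/2$ and $d_2\ge P[E_2]/2$. It follows that $Q\in\cP$ and $Q[g]\ge\epsilon/4$.

Next, let $D=\sum_{z\ne0}P(z)\log\frac{P(z)}{Q(z)}+\sigma-\pi$. We use \eqref{eq:lambda}, the Cauchy--Schwarz inequality, and the bound $\log^2w\le2\psi(w)$ for $w\ge1$, to get
\[
D\le I+\E_P[1_{E_2}\log w]+P[E_2]\log2+d_2\le I+\sqrt{2I\kappa_2}+2\kappa_2\le\big(\sqrt I+\tau\sqrt{2c_2}\big)^2.
\]
The log-sum inequality and a direct computation give, respectively,
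\[
D\ge\int_\pi^\sigma\frac{s-\pi}{s}\,ds\ge\frac{(\sigma-\pi)^2}{2\sigma},
\qquad
\KL(P\|Q)-D=\int_\pi^\sigma\frac{s-\pi}{1-s}\,ds\le\frac{(\sigma-\pi)^2}{2(1-\sigma)}.
\]
Hence $\KL(P\|Q)\le D/(1-\sigma)$. The event that the certificate is smaller than $\epsilon/4$ has probability at least $1-\eta$ under $P$, and at most $\delta$ under $Q$. The data processing inequality gives $m\,\KL(P\|Q)\ge(1-\eta)\log(1/\delta)-\log2$, and (b) follows.
\end{proof}

Both bounds in Theorem~\ref{thm:opt} equal
\[
(1+o(1))\,\frac{\log(1/\delta)}{I},
\]
uniformly in $T$, when $\delta,\eta\to0$ with $\log(1/\eta)=o(\log(1/\delta))$ and $c_2\tau^2/I\to0$. The last condition implies $\tau\to0$, because $I\le\tau$, and it is what we mean by rare failures. Indeed, if $\theta$ and the probabilities of all nonzero patterns are multiplied by $s$, then so are $I$ and $\tau$, and $\tau^2/I$ vanishes with $s$. In this regime, even a certificate designed for $P$ cannot certify a level four times smaller with asymptotically fewer examples. The factor $4$ applies to the whole product, and does not grow with $T$. We do not claim optimality outside this regime, and we do not know whether the constant $e$ in Theorem~\ref{thm:product} can be lowered to $1$.

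\paragraph{The full system.}
Finally, consider a system with sub-module failures $g_1,\ldots,g_n$, where $g_j=\bigwedge_{t\in S_j}z_t$. The sets $S_j\subseteq\{1,\ldots,T\}$ may overlap, as they do when several sub-modules share a sensor. Assume that the events within each $S_j$ are approximately independent, with overall constant $C_j$. Nothing is assumed across sub-modules. Let
\[
F(q)=\sum_{j=1}^nC_j\prod_{t\in S_j}q_t,
\]
and let $\epsilon_0$ be the probability that the system fails while none of the $g_j$ occurs. Like the residual term in \cite{SS16}, it must be controlled by other means.

\begin{corollary}
Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\prob[\text{system fails}]&\le\epsilon_0+F\big(b_{K_1}(\delta/e),\ldots,b_{K_T}(\delta/e)\big),\\
\prob[\text{system fails}]&\le\epsilon_0+\max_{q\in\cR}F(q).
\end{align*}
\end{corollary}
\begin{proof}
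The failure probability is at most $\epsilon_0+\sum_jP[g_j]\le\epsilon_0+F(p)$. We may assume that $F(p)>0$. Let $\alpha_j=C_j\prod_{t\in S_j}p_t/F(p)$ and $\beta_t=\sum_{j:\,t\in S_j}\alpha_j$. Then $p^\beta>0$, and for every $q\ge0$ the weighted AM--GM inequality gives
\[
\frac{F(q)}{F(p)}\ge\sum_{j:\,\alpha_j>0}\alpha_j\prod_{t\in S_j}\frac{q_t}{p_t}\ge\frac{q^\beta}{p^\beta}.
\]
The vector $\beta$ is unknown, but it does not depend on the sample. Apply Theorems~\ref{thm:product} and~\ref{thm:main} with this $\beta$.
\end{proof}
The second bound remains valid if each term of $F$ is maximized separately, which takes $n$ convex problems.

In summary, the confidence budget need not be divided among the components of a modular system, nor among its sub-modules. One added failure and the threshold $\log(2/\delta)$ suffice for a system of any size. For a single sub-module with rare failures, the resulting certificate is asymptotically as economical as any other, up to a factor of $4$ in the level it certifies.

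\begin{thebibliography}{99}

\bibitem{Bentkus04} V.~Bentkus. On Hoeffding's inequalities. \emph{Annals of Probability}, 32:1650--1673, 2004.

\bibitem{BP20} P.~G. Bishop and A.~A. Povyakalo. A conservative confidence bound for the probability of failure on demand of a software-based system based on failure-free tests of its components. \emph{Reliability Engineering and System Safety}, 203:107060, 2020.

\bibitem{Buehler57} R.~J. Buehler. Confidence intervals for the product of two binomial parameters. \emph{Journal of the American Statistical Association}, 52:482--493, 1957.

\bibitem{CVA08} J.~Chen, A.~M. Variyath, and B.~Abraham. Adjusted empirical likelihood and its properties. \emph{Journal of Computational and Graphical Statistics}, 17:426--443, 2008.

\bibitem{CP34} C.~J. Clopper and E.~S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. \emph{Biometrika}, 26:404--413, 1934.

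\bibitem{GRS21} H.~Gottschalk, M.~Rottmann, and M.~Saltagic. Does redundancy in AI perception systems help to test for super-human automated driving performance? arXiv:2112.04758, 2021.

\bibitem{Gurvits08} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electronic Journal of Combinatorics}, 15:R66, 2008.

\bibitem{HT10} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.

\bibitem{KCG16} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17:1--42, 2016.

\bibitem{Li26} Z.~Li. Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711, 2026.

\bibitem{Ming26a} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

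\bibitem{Ming26b} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

\bibitem{Owen01} A.~B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.

\bibitem{Robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem{RU00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--41, 2000.

\bibitem{SSS17} S.~Shalev-Shwartz, S.~Shammah, and A.~Shashua. On a formal model of safe and scalable self-driving cars. arXiv:1708.06374, 2017.

\bibitem{SS16} S.~Shalev-Shwartz and A.~Shashua. On the sample complexity of end-to-end training vs.\ semantic abstraction training. arXiv:1604.06915, 2016.

\bibitem{VW20} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107:791--808, 2020.

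\end{thebibliography}

\end{document}
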